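\documentclass[preprint,12pt,authoryear]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\Prob}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\He}{\operatorname{He}}
\newcommand{\ii}{\mathrm i}
\newcommand{\myqed}{\hfill $\triangle$}

\begin{document}

\begin{frontmatter}

\title{Maximum Entropy of Sums of Many Independent Ternary Random Variables
under a Power Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Shannon entropy of a sum of independent random variables
\(X_1,\ldots,X_n\) with values in \(\{-1,0,1\}\) is maximized subject to
\(\sum_i\E X_i^2\leqslant\rho n\), for fixed \(\rho\in(0,1)\) and large \(n\).
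The solution changes form at infinitely many explicit rational thresholds
\(1=\rho_1>\rho_2>\cdots\), with
\(1/\rho_{2k}=2\big(1+\frac12+\cdots+\frac1{2k}\big)\).
If \(\rho_{m+1}<\rho<\rho_m\), the maximum equals
\(\frac12\ln(2\pi e\rho n)-(C(\rho)+o(1))n^{-2m}\), with an explicit
\(C(\rho)>0\).
For such \(\rho\) and all sufficiently large \(n\), every maximizer is
symmetric and consists of \(\lfloor m/2\rfloor+1\) blocks of identically
distributed summands, with at most one exceptional summand between consecutive
blocks.
The limiting laws of the blocks are given by the zeros of a combination of
Legendre polynomials.
At the thresholds themselves, the order of the gap is determined.
The proof uses Gauss--Radau quadrature, a local Edgeworth expansion, and an
exchange argument.
\end{abstract}

\begin{keyword}
Maximum entropy \sep sums of random variables \sep power constraint \sep
cumulants \sep Legendre polynomials \sep Gaussian quadrature
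\MSC[2020] 94A17 \sep 60G50 \sep 60F05 \sep 41A55
\end{keyword}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

When the entropy of a sum of independent random variables is maximized, the
summands play interchangeable roles, and one may expect them to have the same
law at the optimum.
For binary summands this is so, both without constraints
\citep{shepp+olkin,mateev} and when the mean of the sum is prescribed
\citep{harremoes}.
For ternary summands it is not.
\citet{kovacevic2} proved that the maximum is attained when all summands but
one are uniform on the two extreme symbols, and a single exceptional summand
uses the middle symbol as well.
This confirmed the ternary case of a conjecture from \citep{kovacevic}.

In that configuration the middle symbol is used at most once.
We ask what happens if it has to be used with a given positive frequency.
Let \(X_1,\ldots,X_n\) be independent with values in \(\{-1,0,1\}\), put
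\begin{equation}
S_n=X_1+\cdots+X_n,\qquad s_i=\E X_i^2=\Prob(X_i\neq0),\qquad u_i=\E X_i,
\end{equation}
and require, for a fixed \(\rho\in(0,1)\), that
\begin{equation}
\label{eq:power}
s_1+\cdots+s_n\leqslant\rho n .
\end{equation}
For the noiseless adder channel, \(H(S_n)\) is the sum rate and
\eqref{eq:power} is an average power constraint.
We measure entropy in nats and study the gap to the Gaussian value,
\begin{equation}
\Delta_n(\rho)=\tfrac12\ln(2\pi e\rho n)-\max H(S_n),
\end{equation}
the maximum being taken under \eqref{eq:power}.

The obvious candidate, with symmetric summands and \(s_i=\rho\) for all \(i\),
leaves a gap of order \(n^{-2}\) unless \(\rho=1/3\).
We prove that, for large \(n\), it is the unique maximizer if \(\rho>1/3\), and
is not a maximizer if \(\rho<1/3\).
The value \(1/3\) is the first of infinitely many transitions.
Let \(P_l\) be the Legendre polynomials, let \(\eta_l=\sum_{j=1}^l1/j\) be the
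harmonic numbers, let \(a_k=|P_{2k}(\ii)|\), and define
\begin{equation}
\label{eq:thresholds}
\frac1{\rho_{2k}}=2\eta_{2k},\qquad
\frac1{\rho_{2k+1}}=2\,\frac{a_k\eta_{2k+2}+a_{k+1}\eta_{2k}}{a_k+a_{k+1}},
\qquad k\geqslant0,
\end{equation}
so that \(1/\rho_0=0\).
The sequence \(\rho_1,\rho_2,\ldots\) decreases strictly to zero, and begins
\begin{equation}
1,\quad\frac13,\quad\frac9{29},\quad\frac6{25},\quad\frac{270}{1159},\quad
\frac{10}{49},\quad\ldots
\end{equation}
We show that \(\Delta_n(\rho)\) is of exact order \(n^{-2m}\) for every fixed
\(\rho<1\) with \(\rho_{m+1}<\rho\leqslant\rho_m\).
When \(\rho\) is not a threshold, we also find the leading constant and, for
sufficiently large \(n\), the form of all maximizers.

These maximizers consist of \(\lfloor m/2\rfloor+1\) large blocks of identically
distributed summands, and at most \(\lfloor m/2\rfloor\) exceptional ones.
The blocks cancel one another's cumulants of orders \(4,6,\ldots,2m\).
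Since block sizes are integers, they cannot in general do this accurately
enough, and the exceptional summands remove what is left.
Their role is thus different from that in \citep{kovacevic2}, where the
exceptional summand randomizes the parity of the sum.

Several ingredients come from earlier work.
That the first nonvanishing cumulant of order at least three governs the
entropic distance to normality was shown, for i.i.d.\ sums with densities, by
\citet[Corollary 1.2]{bcg}.
We need a lattice version that is uniform over non-identically distributed
summands, together with an estimate for derivatives, and we prove both.
\citet{wu+verdu} used Gaussian quadrature to construct discrete channel inputs
with many Gaussian moments.
In the present problem the alphabet is fixed, and the quadrature nodes are the
probabilities \(s_i\).
Finally, the alternation of blocks and single points is known from the study of
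extrema of one power sum when the lower ones are fixed \citep{arnold,kostov}.

Section~\ref{sec:prelim} collects facts about quadrature and Legendre
polynomials.
In Section~\ref{sec:cumulants} we determine how many cumulants can be made to
vanish, and Section~\ref{sec:estimates} relates cumulants to entropy.
The main results are stated and proved in Section~\ref{sec:main}, and
Section~\ref{sec:examples} works out the first few cases.

\section{Preliminaries}
\label{sec:prelim}

Call a linear functional on real polynomials \emph{positive of order} \(d\) if
it is strictly positive on every nonzero polynomial of degree at most \(d\) that
is nonnegative on \([0,1]\).
We use the following classical result; see \citep{karlin+studden}.

\begin{theorem}[Gauss--Radau]
\label{thm:GR}
Let \(\mathcal M\) be positive of order \(d\).
Let \(W\) be a polynomial of degree \(\lfloor d/2\rfloor+1\) such that
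\(\mathcal M(Wq)=0\) whenever \(\deg q<\lceil d/2\rceil\), and such that
\(W(1)=0\) if \(d\) is even.
Then the zeros \(t_j\) of \(W\) are \(\lceil d/2\rceil\) distinct points of
\((0,1)\), together with \(1\) if \(d\) is even.
Moreover, there are weights \(w_j>0\) with \(\mathcal M(R)=\sum_jw_jR(t_j)\)
whenever \(\deg R\leqslant d\).
\end{theorem}

\begin{proof}
If \(W\) had fewer than \(\lceil d/2\rceil\) sign changes in \((0,1)\), some
nonzero \(Wq\) with \(\deg q<\lceil d/2\rceil\) would be nonnegative on
\([0,1]\), contradicting positivity.
The formula follows by division by \(W\) and Lagrange interpolation.
To see that \(w_j>0\), apply it to the product over \(l\neq j\) of
\((s-t_l)^2\), with this factor replaced by \(1-s\) if \(t_l=1\).
\end{proof}

Let \(\nu\) be the law of \(s=(1-x^2)/2\) for \(x\) uniform on \([-1,1]\), and
define the polynomials
\begin{equation}
\label{eq:Wj}
W_{2k}(s)=P_{2k}\big(\sqrt{1-2s}\big),\qquad
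W_{2k+1}=\frac{a_kW_{2k+2}+a_{k+1}W_{2k}}{a_k+a_{k+1}} .
\end{equation}
Then \(\deg W_j=\lceil j/2\rceil\) and \(W_j(0)=1\).
Since \(W_{2k}(1)=(-1)^ka_k\), we have \(W_j(1)=0\) for odd \(j\).
Orthogonality of the Legendre polynomials gives
\begin{equation}
\label{eq:orth}
\int W_j\,q\,d\nu=0\qquad\text{if }\deg q<\lfloor j/2\rfloor .
\end{equation}
Integrating the Christoffel--Darboux identity
\begin{equation}
l\,\frac{P_{l-1}(x)-P_l(x)}{1-x}=\sum_{j=0}^{l-1}(2j+1)P_j(x)
\end{equation}
and telescoping, we get \(\int_{-1}^1(1-P_l(x))/(1-x)\,dx=2\eta_l\).
For even \(l\) the denominator may be replaced by \(1-x^2\).
Hence, by \eqref{eq:thresholds} and \eqref{eq:Wj},
\begin{equation}
\label{eq:harmonic}
\int\frac{1-W_j(s)}{s}\,d\nu(s)=\frac1{\rho_j},\qquad j\geqslant0 .
\end{equation}

\section{Vanishing cumulants}
\label{sec:cumulants}

A symmetric ternary random variable with \(\Prob(X\neq0)=s\) has the cumulant
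generating function
\begin{equation}
\ln\big(1+s(\cosh\theta-1)\big)=\sum_{j\geqslant1}K_j(s)\frac{\theta^{2j}}{(2j)!} .
\end{equation}
Here \(K_j\) is a polynomial of degree \(j\) with \(K_j(0)=0\) and leading
coefficient \((-1)^{j-1}(2j)!/(j2^j)\).
For example, \(K_1=s\) and \(K_2=s-3s^2\).
Define the functional
\begin{equation}
\label{eq:L}
L(R)=R(0)+\rho\int\frac{R(s)-R(0)}{s}\,d\nu(s) .
\end{equation}
With \(b=\tanh(\theta/2)\) we have
\begin{equation}
\frac{d}{d\theta}\int\frac{\ln(1+s(\cosh\theta-1))}{s}\,d\nu(s)
=\int_0^1\frac{2b\,dx}{1-b^2x^2}=\theta ,
\end{equation}
and therefore
\begin{equation}
\label{eq:LK}
L(1)=1,\qquad L(K_1)=\rho,\qquad L(K_j)=0\quad(j\geqslant2) .
\end{equation}
Thus a sum of symmetric summands has variance \(\rho n\) and vanishing cumulants
of orders \(3,\ldots,2m+1\) exactly when \(\frac1n\sum_iR(s_i)=L(R)\) for all
\(R\) of degree at most \(m\).

By \eqref{eq:harmonic}, \(L(W_j)=1-\rho/\rho_j\).
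Let \(U_j=W_j\) for even \(j\) and \(U_j=W_j/(1-s)\) for odd \(j\).
The polynomial \(T_j=W_jU_j\) has degree \(j\) and is nonnegative on \([0,1]\).
Applying \eqref{eq:orth} with \(q=(U_j-1)/s\) gives
\begin{equation}
\label{eq:LT}
L(T_j)=L(W_j)=1-\rho/\rho_j .
\end{equation}
So \(L\) cannot be matched up to degree \(j\) if \(\rho>\rho_j\).
We now prove a converse.

From now on we fix \(m\geqslant1\) and \(\rho\in[\rho_{m+1},\rho_m)\), and put
\(N=\lfloor m/2\rfloor+1\) and
\begin{equation}
\label{eq:W}
W=\Big(1-\frac{\rho}{\rho_{m-1}}\Big)W_{m+1}
 +\Big(\frac{\rho}{\rho_{m+1}}-1\Big)W_{m-1} .
\end{equation}

\begin{proposition}
\label{prop:quad}
The polynomial \(W\) has \(N\) zeros \(0<t_1<\cdots<t_N\leqslant1\), where
\(t_N=1\) if and only if \(m\) is even.
There are weights \(w_j>0\) such that
\begin{equation}
\label{eq:quad}
L(R)=\sum_{j=1}^Nw_jR(t_j)\qquad\text{if }\deg R\leqslant m .
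\end{equation}
Moreover, let
\begin{equation}
\label{eq:Q}
Q(s)=\begin{cases}
\prod_{j\leqslant N}(s-t_j)^2,& m\text{ odd},\\[2pt]
(1-s)\prod_{j<N}(s-t_j)^2,& m\text{ even},
\end{cases}
\qquad\delta=-L(Q) .
\end{equation}
Then \(\delta>0\) if \(\rho>\rho_{m+1}\), and \(\delta=0\) if \(\rho=\rho_{m+1}\).
\end{proposition}

\begin{proof}
Apply Theorem~\ref{thm:GR} to \(\nu\) and \(W_m\), with \(d=m-1\), and call the
nodes and weights \(y_j\) and \(v_j\).
By \eqref{eq:L}, for \(\deg R\leqslant m\),
\begin{equation}
L(R)=v_0R(0)+\rho\sum_{j\geqslant1}\frac{v_j}{y_j}R(y_j)
\end{equation}
with some constant \(v_0\).
Taking \(R=W_m\) shows that \(v_0=1-\rho/\rho_m>0\).
A polynomial that is nonnegative on \([0,1]\) and vanishes at \(0\) and at all
\(y_j\) has at least \(m+1\) zeros, counted with multiplicity.
Hence \(L\) is positive of order \(m\).

Next, \(L(W)=0\) by \eqref{eq:LT}.
Also, \(L(sWq)=\rho\int Wq\,d\nu=0\) for \(\deg q<\lceil m/2\rceil-1\), by
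\eqref{eq:orth}.
Theorem~\ref{thm:GR}, applied to \(L\) and \(W\) with \(d=m\), gives the zeros
and \eqref{eq:quad}.

The leading coefficients of \(Q\) and \(T_{m+1}\) both have sign \((-1)^{m+1}\).
So \(T_{m+1}=\lambda Q+R\) with \(\lambda>0\) and \(\deg R\leqslant m\).
By \eqref{eq:LT} and \eqref{eq:quad},
\begin{equation}
\lambda\delta=\frac{\rho}{\rho_{m+1}}-1+\sum_jw_jT_{m+1}(t_j) .
\end{equation}
This is positive if \(\rho>\rho_{m+1}\).
It is zero if \(\rho=\rho_{m+1}\), since \(W\) is then a multiple of
\(W_{m+1}\).
\end{proof}

Put \(\Lambda=(2m+1)!/2^m\).
The polynomial \(K_{m+1}+\Lambda Q\) has degree at most \(m\), and \(L\) takes
the value \(-\Lambda\delta\) on it.
Consequently, if \(\sum_is_i^j=nL(s^j)+O(1)\) for \(j\leqslant m\), then
\begin{equation}
\label{eq:top}
\sum_iK_{m+1}(s_i)=-\Lambda\Big(n\delta+\sum_iQ(s_i)\Big)+O(1) .
\end{equation}

Let \(\Phi\) be the map that sends the weights of an \(N\)-point measure, and
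its nodes in \((0,1)\), to its moments of orders \(0,\ldots,m\).
For even \(m\) the last node is kept at \(1\), so \(\Phi\) always has \(m+1\)
arguments.
A polynomial of degree at most \(m\) that vanishes at all \(t_j\), doubly at
those in \((0,1)\), is zero.
Hence the Jacobian of \(\Phi\) at \((w_j,t_j)_j\) is nonsingular, and \(\Phi\) is
a local diffeomorphism there.

\begin{corollary}
\label{cor:round}
For all sufficiently large \(n\) there are \(s_1,\ldots,s_n\in[0,1]\) with
\begin{equation}
\sum_is_i^j=nL(s^j)\quad(1\leqslant j\leqslant m),\qquad\sum_iQ(s_i)=O(1),
\end{equation}
whose empirical distribution tends to the law with masses \(w_j\) at \(t_j\).
\end{corollary}

\begin{proof}
Fix distinct points \(y_1,\ldots,y_m\in(0,1)\).
Their first \(m\) power sums are local coordinates, by the Vandermonde
determinant.
Fix an integer \(M\) so large that any changes of size at most \(N/M\) in these
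power sums can be produced by moving the \(y_l\) within \((0,1)\).

Inverting \(\Phi\), we find \(w_j'=w_j+O(1/n)\) and \(t_j'=t_j+O(1/n)\) such that
\begin{equation}
nL(R)=M\sum_lR(y_l)+\sum_jnw_j'R(t_j')\qquad\text{if }\deg R\leqslant m .
\end{equation}
The numbers \(nw_j'\) add up to \(n-Mm\).
Round them to integers \(n_j\) with the same sum and \(|n_j-nw_j'|<1\).
Take \(n_j\) copies of each \(t_j'\) and \(M\) copies of each \(y_l\).
Each power sum of order \(1,\ldots,m\) is then in error by at most \(N\), and
these errors are removed by moving the \(y_l\).
The remaining claims follow from \(t_j'=t_j+O(1/n)\) and \(Q(t_j)=0\).
\end{proof}

\section{Entropy estimates}
\label{sec:estimates}

In this section the summands need not be symmetric.
Let \(f\), \(\mu\), \(V=\sigma^2\), and \(\kappa_j\) be the probability mass
function, mean, variance, and cumulants of \(S_n\).
Write
\begin{equation}
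\gamma_j=\frac{\kappa_j}{\sigma^j},\qquad
\Gamma=\bigg(\sum_{j=3}^J\frac{\gamma_j^2}{j!}\bigg)^{1/2} .
\end{equation}
Fix \(c\in(0,1)\).
If \(V\geqslant cn\), then \(\gamma_j=O(n^{1-j/2})\) for each \(j\).
We call the summands \emph{regular} if \(\sum_is_i(1-s_i)\geqslant cn\).
This implies \(V\geqslant cn\), because \(V=\sum_i(s_i-u_i^2)\) and
\(|u_i|\leqslant s_i\).

\begin{proposition}
\label{prop:entropy}
Fix \(A\geqslant1\).
For every sufficiently large fixed \(J\), the following hold as
\(n\to\infty\), uniformly in the laws of the summands.
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item
If \(V\geqslant cn\), then
\begin{equation}
\label{eq:expansion}
H(S_n)\leqslant\tfrac12\ln(2\pi eV)-\big(\tfrac12+o(1)\big)\Gamma^2+O(n^{-A}) .
\end{equation}
\item
For regular summands, \eqref{eq:expansion} holds with equality.
\item
Fix \(\ell\), and a real sequence \(D\) supported on \(\{-\ell,\ldots,\ell\}\)
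whose transform is \(\sum_kD(k)e^{k\theta}=\theta^j+O(\theta^{j+1})\), where
\(2\leqslant j\leqslant J\).
Let the summands be regular, and let \(g\) be the probability mass function of
the sum of all but \(\ell\) of them.
Suppose that \(0\leqslant\varepsilon\leqslant e^{-n}\) and
\begin{equation}
\label{eq:floor}
f(k)+\varepsilon\geqslant e^{-n/c}\qquad\text{for }|k|\leqslant n .
\end{equation}
Then
\begin{equation}
-\sum_{|k|\leqslant n}(D*g)(k)\ln\big(f(k)+\varepsilon\big)
=b_j+O\big(\Gamma n^{-j/2-1/3}+n^{-A}\big),
\end{equation}
where \(b_2=1/V\), and \(b_j=-\gamma_j/\sigma^j\) for \(j\geqslant3\).
\end{enumerate}
\end{proposition}

\begin{proof}
Put \(z_k=(k-\mu)/\sigma\), \(Z=(S_n-\mu)/\sigma\), and
\(\varphi(k)=(2\pi V)^{-1/2}e^{-z_k^2/2}\).
Note that \(-\sum f\ln\varphi=\frac12\ln(2\pi eV)\).
Let
\begin{equation}
\mathcal B=\big\{k\in\mathbb Z:|z_k|\leqslant B\sqrt{\ln n}\big\} .
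\end{equation}
Since \(|\mu|\leqslant n\sqrt{1-c}\), this set lies in \([-n,n]\) for large
\(n\).
The inequality of \citet{hoeffding} gives
\(\Prob(|Z|>z)\leqslant2e^{-cz^2/2}\), and a similar bound for \(g\).
We can therefore choose \(B\), independently of \(J\), so that \(f\),
\(\varphi\), and \(|D*g|\) have mass \(O(n^{-2A-2})\) outside \(\mathcal B\),
even after multiplication by any fixed power of \(|z_k|\).
Together with Poisson summation, this shows that the Hermite polynomials satisfy
\begin{equation}
\label{eq:hermite}
\sum_{k\in\mathcal B}\varphi(k)\He_l(z_k)\He_{l'}(z_k)
=l!\,\mathbf 1_{l=l'}+O(n^{-A}),\qquad 0\leqslant l,l'\leqslant J .
\end{equation}

The numbers \(h_l=\E\He_l(Z)\) have the generating function
\begin{equation}
\label{eq:hgen}
\sum_{l\geqslant0}h_l\frac{t^l}{l!}=e^{-t^2/2}\,\E e^{tZ}
=\exp\bigg(\sum_{l\geqslant3}\gamma_l\frac{t^l}{l!}\bigg) .
\end{equation}
The functions \(\ln\E e^{\theta X_i}\) are analytic and uniformly bounded for
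\(|\theta|\leqslant1/2\).
So the exponent in \eqref{eq:hgen} is \(O(|t|^3n^{-1/2})\), and in particular
bounded, for complex \(|t|\leqslant n^{1/6}\).
We also have \(\Gamma=O(n^{-1/2})\), \(h_1=h_2=0\), and
\(h_l=\gamma_l+O(\Gamma^2)\) for \(3\leqslant l\leqslant J\).
Set
\begin{equation}
r(k)=\sum_{l=3}^J\frac{h_l}{l!}\He_l(z_k) .
\end{equation}
On \(\mathcal B\) we have \(r=O(\Gamma\ln^Jn)=o(1)\).
By \eqref{eq:hermite} and the definition of \(h_l\),
\begin{equation}
\label{eq:rsums}
\sum_{\mathcal B}\varphi r=O(n^{-A}),\qquad
\sum_{\mathcal B}\varphi r^2,\ \sum_{\mathcal B}fr=(1+o(1))\Gamma^2+O(n^{-A}) .
\end{equation}

(a)
For any positive summable sequence \(q\), nonnegativity of relative entropy
gives \(H(S_n)\leqslant-\sum f\ln q+\ln\sum q\).
Take \(q=\varphi e^r\) on \(\mathcal B\) and \(q=\varphi\) elsewhere.
By \eqref{eq:rsums}, the first term is
\(\frac12\ln(2\pi eV)-(1+o(1))\Gamma^2+O(n^{-A})\), and the second is
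\((\frac12+o(1))\Gamma^2+O(n^{-A})\).

(b)
We use the standard Fourier argument for local expansions \citep{petrov}.
From
\begin{equation}
|\E e^{\ii\theta X_i}|^2\leqslant1-2s_i(1-s_i)(1-\cos\theta)
\end{equation}
and regularity, \(|\E e^{\ii tZ}|\leqslant e^{-c't^2}\) for
\(|t|\leqslant\pi\sigma\), with \(c'>0\).
In the inversion formula
\begin{equation}
f(k)=\frac1{2\pi\sigma}\int_{-\pi\sigma}^{\pi\sigma}e^{-\ii tz_k}\,\E e^{\ii tZ}\,dt,
\end{equation}
the range \(|t|>\ln n\) thus contributes less than any power of \(1/n\).
For \(|t|\leqslant\ln n\), Cauchy's estimates show that truncating the series
\eqref{eq:hgen} after \(l=J\) causes an error \(O((n^{-1/6}\ln n)^{J+1})\).
Hence \(f=\varphi(1+r)+O(n^{-J/6})\), uniformly in \(k\).
On \(\mathcal B\) we have \(1/\varphi=O(n^{(B^2+1)/2})\), so for \(J\) large
enough
\begin{equation}
\label{eq:local}
f=\varphi\big(1+r+O(n^{-A-1})\big)\qquad\text{on }\mathcal B .
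\end{equation}
Since \((1+r)\ln(1+r)=r+(\frac12+o(1))r^2\), \eqref{eq:rsums} gives
\begin{equation}
\sum_{\mathcal B}f\ln(f/\varphi)=\big(\tfrac12+o(1)\big)\Gamma^2+O(n^{-A}) .
\end{equation}
The sum outside \(\mathcal B\) is \(O(n^{-A})\).
For \(f\ln\varphi\) this follows from the choice of \(B\), and for \(f\ln f\)
from \(f|\ln f|\leqslant\sqrt f\) and the Cauchy--Schwarz inequality.
This proves (b).

(c)
For \(|t|\leqslant\ln n\),
\begin{equation}
\sum_k(D*g)(k)e^{\ii tz_k}
=\Big(\frac{\ii t}{\sigma}\Big)^{j}e^{-t^2/2}
\Big(1+O\big((1+|t|^3)n^{-1/2}\big)\Big),
\end{equation}
and the remaining \(t\) are negligible as in (b).
Inversion gives
\begin{equation}
(D*g)(k)=\sigma^{-j}\big(\varphi(k)\He_j(z_k)+O(1/n)\big) .
\end{equation}
On \(\mathcal B\), which has \(O(\sqrt{n\ln n})\) points, \eqref{eq:local} yields
\(\ln((f+\varepsilon)/\varphi)=r+O(r^2+n^{-A-1})\).
On the rest of \([-n,n]\) this logarithm is \(O(n)\), by \eqref{eq:floor}.
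Using \eqref{eq:hermite}, we obtain
\begin{equation}
\sum_{|k|\leqslant n}(D*g)\ln\frac{f+\varepsilon}{\varphi}
=\sigma^{-j}\big(h_j+O(\Gamma n^{-1/3})\big)+O(n^{-A}) .
\end{equation}
Finally, \(D*g\) is supported in \([-n,n]\), its moments of order less than
\(j\) vanish, and its \(j\)-th moment is \(j!\).
As \(-\ln\varphi\) is a quadratic with leading coefficient \(1/(2V)\), the sum
\(-\sum(D*g)\ln\varphi\) equals \(1/V\) if \(j=2\), and \(0\) if \(j\geqslant3\).
\end{proof}

\section{The maximum entropy theorems}
\label{sec:main}

We first determine the maximum, and then the maximizers.
The quantities \(t_j\), \(w_j\), and \(\delta\) are those of
Proposition~\ref{prop:quad}.
Proposition~\ref{prop:entropy} will be used with \(A=2m+5\),
\(J\geqslant2m+4\), and a small \(c\) depending only on \(\rho\).
All implied constants may depend on \(\rho\).

\begin{theorem}
\label{thm:value}
Let \(m\geqslant1\).
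If \(\rho_{m+1}<\rho<\rho_m\), then
\begin{equation}
\label{eq:C}
\lim_{n\to\infty}n^{2m}\Delta_n(\rho)=C(\rho)
:=\frac{(2m+1)!\,\delta^2}{(m+1)(2\rho)^{2m+2}}>0 .
\end{equation}
If \(\rho=\rho_{m+1}\), then \(n^{2m+2}\Delta_n(\rho)\) lies between two
positive constants for all sufficiently large \(n\).
\end{theorem}

\begin{proof}
Take symmetric summands with the \(s_i\) of Corollary~\ref{cor:round}.
They are regular, since \(0<t_1<1\).
By \eqref{eq:LK} and \eqref{eq:top},
\begin{equation}
V=\rho n,\qquad\kappa_4=\cdots=\kappa_{2m}=0,\qquad
\kappa_{2m+2}=-\Lambda\delta n+O(1) .
\end{equation}
The odd cumulants vanish, and \(\gamma_j=O(n^{-m-1})\) for \(j\geqslant2m+4\).
Note that
\begin{equation}
\label{eq:C2}
C(\rho)=\frac{\Lambda^2\delta^2}{2\,(2m+2)!\,\rho^{2m+2}} .
\end{equation}
Proposition~\ref{prop:entropy}(b) therefore gives
\(\Delta_n(\rho)\leqslant(C(\rho)+o(1))n^{-2m}\).
If \(\rho=\rho_{m+1}\), then \(\delta=0\), and it gives
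\(\Delta_n(\rho)\leqslant O(n^{-2m-2})\).

For the converse, take any maximizer; one exists by compactness.
Adding to \(S_n\) an independent variable uniform on \([0,1]\) shows that
\(H(S_n)\leqslant\frac12\ln(2\pi e(V+\frac1{12}))\).
Hence \(V\geqslant\rho n/2\) for large \(n\), and
Proposition~\ref{prop:entropy}(a) gives
\begin{equation}
\label{eq:converse}
\Delta_n(\rho)\geqslant\frac{\rho n-V}{2\rho n}
+\big(\tfrac12+o(1)\big)\Gamma^2-O(n^{-A}) .
\end{equation}
Here \(\rho n-V=(\rho n-\sum_is_i)+\sum_iu_i^2\) is a sum of two nonnegative
terms.
From the upper bound on \(\Delta_n(\rho)\) we conclude that
\begin{equation}
\label{eq:apriori}
\rho n-\sum_is_i=O(n^{1-2m}),\qquad\sum_iu_i^2=O(n^{1-2m}),\qquad
\Gamma=O(n^{-m}) .
\end{equation}
An even cumulant of \(X_i\) is a polynomial in \((s_i,u_i)\) that is even in
\(u_i\).
Therefore
\begin{equation}
\label{eq:kappa}
\kappa_{2j}=\sum_iK_j(s_i)+O(n^{1-2m}),
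\end{equation}
and in particular
\begin{equation}
\label{eq:Ksmall}
\sum_iK_j(s_i)=O(n^{j-m}),\qquad2\leqslant j\leqslant m .
\end{equation}
The polynomials \(1,K_1,\ldots,K_m\) span those of degree at most \(m\).
So \eqref{eq:LK} gives \(\sum_is_i^j=nL(s^j)+O(1)\) for \(j\leqslant m\), and
\eqref{eq:top} applies.

Suppose that \(\rho>\rho_{m+1}\).
By \eqref{eq:top}, \eqref{eq:C2}, and \eqref{eq:kappa},
\begin{equation}
\label{eq:topgamma}
\frac{\gamma_{2m+2}^2}{2\,(2m+2)!}
=\big(C(\rho)+o(1)\big)\Big(1+\frac1{n\delta}\sum_iQ(s_i)\Big)^2n^{-2m} .
\end{equation}
Since \(Q\geqslant0\) on \([0,1]\), \eqref{eq:converse} now proves \eqref{eq:C}.

Suppose instead that \(\rho=\rho_{m+1}\) and
\(\liminf_n n^{2m+2}\Delta_n(\rho)\leqslant0\).
Along a subsequence, \eqref{eq:converse} gives \(\Gamma=o(n^{-m-1})\), so that
\(\kappa_{2j}=o(n)\) for \(2\leqslant j\leqslant m+2\).
By \eqref{eq:LK}, \eqref{eq:apriori}, and \eqref{eq:kappa},
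\(\frac1n\sum_iR(s_i)\to L(R)\) whenever \(\deg R\leqslant m+2\).
This is impossible for \(R=T_{m+2}\), which is nonnegative on \([0,1]\) and has
\(L(T_{m+2})<0\) by \eqref{eq:LT}.
\end{proof}

\begin{theorem}
\label{thm:structure}
Let \(\rho_{m+1}<\rho<\rho_m\) and \(N=\lfloor m/2\rfloor+1\).
There is \(n_0(\rho)\) such that, for \(n\geqslant n_0(\rho)\), every maximizer
of \(H(S_n)\) under \eqref{eq:power} has the following properties.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item
Each \(X_i\) is symmetric, and equality holds in \eqref{eq:power}.
\item
When sorted, \(s_1,\ldots,s_n\) consist of \(N\) constant blocks, with at most
one exceptional value between each two consecutive blocks.
\item
The \(j\)-th block has size \(nw_j+O(1)\) and value \(t_j+O(1/n)\).
If \(m\) is even, the summands in the last block are uniform on \(\{-1,1\}\).
\end{enumerate}
Moreover, if \(m\geqslant2\) and \(n\geqslant n_0(\rho)\), then for at least one
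of the lengths \(n\) and \(n+1\) every maximizer has an exceptional summand.
\end{theorem}

\begin{proof}
Choose an arbitrary maximizer for each \(n\).
Comparing \eqref{eq:C} with \eqref{eq:converse} and \eqref{eq:topgamma}, we see
that \(\sum_iQ(s_i)=o(n)\), and that \(\gamma_{2j}=o(n^{-m})\) for
\(2\leqslant j\leqslant m\).
With \eqref{eq:apriori} and \eqref{eq:kappa}, the latter gives
\begin{equation}
\label{eq:fine}
\sum_is_i^j=nL(s^j)+o(1),\qquad j\leqslant m .
\end{equation}
Every limit point of the empirical distribution of the \(s_i\) is thus supported
on the zeros of \(Q\) and has the moments \(L(s^j)\), \(j\leqslant m\).
So this distribution converges to the law with masses \(w_j\) at \(t_j\).
In particular the summands are regular, and remain so if the \(u_i\), or
boundedly many of the \(s_i\), are changed.

We describe two operations that increase
\begin{equation}
H_\varepsilon(f)=-\sum_{|k|\leqslant n}(f(k)+\varepsilon)\ln(f(k)+\varepsilon),
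\end{equation}
provided that \eqref{eq:floor} holds throughout.
We use them first with \(\varepsilon=e^{-n}\), for which \eqref{eq:floor} is
automatic, and then with \(\varepsilon=0\).

\emph{Symmetrization.}
For \(|\tau|\leqslant1\), let \(f_\tau\) be the law of the sum when each \(u_i\)
is replaced by \(\tau u_i\), and let \(V_\tau\leqslant n\) be its variance.
Its moment generating function is
\(\prod_i(1+s_i(\cosh\theta-1)+\tau u_i\sinh\theta)\).
With primes denoting derivatives in \(\tau\), it follows that
\(f_\tau''=\sum_{i\neq l}u_iu_l\,D*g_{il}\).
Here \(D\) has the transform \(\sinh^2\theta\), and \(g_{il}\) is the law of the
sum without the summands \(i\) and \(l\).
We have
\begin{equation}
\frac{d^2}{d\tau^2}H_\varepsilon(f_\tau)
=-\sum_k\frac{(f_\tau')^2}{f_\tau+\varepsilon}
 -\sum_kf_\tau''\ln(f_\tau+\varepsilon) .
\end{equation}
Since \(\sum_k(k-\tau\mu)f_\tau'(k)=\sum_iu_i\), the Cauchy--Schwarz inequality
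gives
\begin{equation}
\sum_k\frac{(f_\tau')^2}{f_\tau+\varepsilon}
\geqslant\frac{(\sum_iu_i)^2}{V_\tau+O(n^3e^{-n})} .
\end{equation}
The third cumulant of \(f_\tau\) is \(O(\sum_i|u_i|)\), which is \(O(1)\) by
\eqref{eq:apriori}.
Thus \(\Gamma=O(1/n)\) for \(f_\tau\), and Proposition~\ref{prop:entropy}(c)
gives
\begin{equation}
-\sum_kf_\tau''\ln(f_\tau+\varepsilon)
=\sum_{i\neq l}u_iu_l\Big(\frac1{V_\tau}+O(n^{-7/3})\Big) .
\end{equation}
Using \((\sum_i|u_i|)^2\leqslant n\sum_iu_i^2\), we obtain
\begin{equation}
\frac{d^2}{d\tau^2}H_\varepsilon(f_\tau)
\leqslant\Big(-\frac1{V_\tau}+O(n^{-4/3})\Big)\sum_iu_i^2
\leqslant-\frac1{2n}\sum_iu_i^2 .
\end{equation}
By reflection, \(H_\varepsilon(f_\tau)\) is even in \(\tau\).
Therefore
\begin{equation}
\label{eq:sym}
H_\varepsilon(f_0)\geqslant H_\varepsilon(f_1)+\frac1{4n}\sum_iu_i^2 .
\end{equation}

\emph{Exchange.}
Start from the symmetrized summands, and select \(m+1\) of them, with parameters
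\(x_1\leqslant\cdots\leqslant x_{m+1}\).
If \(m\) is even, put also \(x_{m+2}=1\), so that there are \(2N\) numbers in
either case.
Suppose that
\begin{equation}
\label{eq:gaps}
x_{2j}-x_{2j-1}\geqslant d>0,\qquad j=1,\ldots,N .
\end{equation}
The polynomial \(F(s)=\prod_{l=1}^{m+1}(x_l-s)\) is at most \(-(d/2)^{m+1}\) at
the midpoint of each of these \(N\) pairs.
Hence, for \(0<\tau<(d/2)^{m+1}\) and each \(l\leqslant m+1\), the polynomial
\(F+\tau\) has a zero \(x_l'\) strictly between \(x_l\) and the midpoint of its
pair.
These are all of its zeros, and they lie in \([x_1,1]\).

Replace the \(x_l\) by the \(x_l'\).
This preserves the first \(m\) elementary symmetric functions, and so the first
\(m\) power sums and the constraint \eqref{eq:power}.
Moreover,
\begin{equation}
\prod_{l=1}^{m+1}(1+x_l'y)=\prod_{l=1}^{m+1}(1+x_ly)+\tau y^{m+1} .
\end{equation}
With \(y=\cosh\theta-1\), this says that the new law of the sum is
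\(f_0+2^{-m-1}\tau\,D*g\).
Here \(D\) has the transform \((2\cosh\theta-2)^{m+1}\), and \(g\) is the law of
the sum of the unselected summands.
For each such \(\tau\), \eqref{eq:Ksmall} gives \(\Gamma=O(n^{-m})\), and
\eqref{eq:top} gives \(\kappa_{2m+2}\leqslant-\Lambda\delta n+O(1)\).
By Proposition~\ref{prop:entropy}(c) with \(j=2m+2\), the derivative of
\(H_\varepsilon\) in \(\tau\) is at least a positive constant times
\(n^{-2m-1}\).
So, whenever \eqref{eq:gaps} holds, \(H_\varepsilon\) can be increased by at least
\begin{equation}
\label{eq:gain}
c_1d^{m+1}n^{-2m-1},\qquad c_1=c_1(\rho)>0 .
\end{equation}

\emph{Removing \(\varepsilon\).}
Let \(\varepsilon=e^{-n}\), so that \(H_\varepsilon\) differs from the entropy by
\(O(n^2e^{-n})\).
Suppose that some \(s_i\) is less than \(t_1/2\), and take it as \(x_1\).
For \(j<N\), take \(x_{2j}\) and \(x_{2j+1}\) close to \(t_j\).
If \(m\) is odd, take also \(x_{2N}\) close to \(t_N\).
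Such summands exist by the convergence of the empirical distribution, and
\eqref{eq:gaps} holds with \(d\) independent of \(n\).
For large \(n\), \eqref{eq:sym} and \eqref{eq:gain} then contradict maximality.

Thus \(s_i\geqslant t_1/2\) for all \(i\).
By \eqref{eq:apriori}, \(\max_i|u_i|\to0\).
So, throughout both operations, each summand takes each of the values \(\pm1\)
with probability at least \(t_1/5\).
In addition, some summand takes the value \(0\) with probability at least
\((1-t_1)/2\).
Every integer in \([-n,n]\) can be reached using only these values, and so
\eqref{eq:floor} holds with \(\varepsilon=0\).

\emph{Conclusion.}
Take \(\varepsilon=0\).
By \eqref{eq:sym}, all \(u_i\) vanish.
By Proposition~\ref{prop:entropy}(c) with the transform \(2\cosh\theta-2\), the
derivative of \(H(S_n)\) with respect to any \(s_i<1\) is
\(1/(2V)+O(n^{-7/3})>0\).
So \eqref{eq:power} is an equality, and (i) is proved.

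Sort the \(s_i\) in increasing order, and append \(s_{n+1}=1\) if \(m\) is even.
Call \(i\) an ascent if \(s_i<s_{i+1}\).
By \eqref{eq:gain}, no selection satisfies \eqref{eq:gaps} with any \(d>0\).
Hence there do not exist \(N\) ascents no two of which are consecutive integers.
For \(j<N\), let \(i_j\) be the number of \(s_i\) below \((t_j+t_{j+1})/2\).
Then \(i_j\) is an ascent, and \(i_j/n\to w_1+\cdots+w_j\).
It follows that every other ascent is of the form \(i_j\pm1\), and that
\(i_j-1\) and \(i_j+1\) are not both ascents.
This proves (ii).
For even \(m\) it also shows that \(n\) is not an ascent, so the last block has
value \(1\).

Let \(n_j\) and \(t_j'\) be the sizes and values of the blocks.
Then \(n_j/n\to w_j\) and \(t_j'\to t_j\).
By \eqref{eq:fine}, the measure with masses \(n_j/n\) at \(t_j'\) has moments
\(L(s^l)+O(1/n)\) for \(l\leqslant m\).
Since \(\Phi\) is a local diffeomorphism, (iii) follows.
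If there is no exceptional summand, the error in the moments is \(o(1/n)\), and
so \(n_1=nw_1+o(1)\).
For \(m\geqslant2\) we have \(0<w_1<1\), and \(nw_1\) and \((n+1)w_1\) cannot
both be within \(o(1)\) of an integer.
This proves the last assertion.
\end{proof}

\section{On the successive regimes}
\label{sec:examples}

We close by making the first cases explicit.
The values of \(L\) at \(s,s^2,s^3,s^4\) are \(\rho\), \(\rho/3\), \(2\rho/15\),
and \(2\rho/35\).
In the examples, \(n\) is large in terms of \(\rho\).

\begin{example}
Let \(1/3<\rho<1\), so that \(m=1\).
The unique maximizer has \(\Prob(X_i=1)=\Prob(X_i=-1)=\rho/2\) for all \(i\), and
\begin{equation}
\Delta_n(\rho)\sim\frac{(3\rho-1)^2}{48\rho^2}\,n^{-2} .
\end{equation}
In this range the constraint removes the exceptional summand of the
unconstrained problem.
\myqed
\end{example}

\begin{example}
Let \(9/29<\rho<1/3\), so that \(m=2\).
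Then \(t_2=1\), and
\begin{equation}
t_1=\frac{2\rho}{3(1-\rho)},\qquad
w_2=\frac{\rho(1-3\rho)}{3-5\rho},\qquad
\Delta_n(\rho)\sim\frac{(29\rho-9)^2}{3240\,\rho^4(1-\rho)^2}\,n^{-4} .
\end{equation}
Although the middle symbol is required more often than in the previous example,
a positive fraction \(w_2\) of the summands now never use it.
\myqed
\end{example}

\begin{example}
Let \(\rho=1/4\), so that \(m=3\).
Here \(W\) is proportional to \(15s^2-9s+1\), and \(\delta=1/6300\).
Thus
\begin{equation}
t_{1,2}=\frac{9\mp\sqrt{21}}{30},\qquad
w_{1,2}=\frac12\pm\frac{\sqrt{21}}{28},\qquad
\Delta_n(1/4)\sim\frac{64}{7875}\,n^{-6} .
\end{equation}
By Proposition~\ref{prop:entropy}(b), symmetric summands with all \(s_i=1/4\)
leave a gap asymptotic to \(n^{-2}/48\).
\myqed
\end{example}

As \(\rho\downarrow0\), \eqref{eq:thresholds} shows that \(m\) grows like a
constant times \(e^{1/(2\rho)}\).
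This agrees with what happens when the number of summands is unlimited.
By Jacobi's triple product, the discrete Gaussian law with masses proportional
to \(q^{k^2}\), \(0<q<1\), is the law of a sum of independent symmetric ternary
variables with \(s_i=2q^{2i-1}/(1+q^{2i-1})^2\), \(i\geqslant1\).
That law has the largest entropy among all laws on the integers with the same
second moment; see \citep{kemp}.

Our argument does not give an explicit value of \(n_0(\rho)\), and it does not
describe the maximizers when \(\rho\) equals one of the thresholds
\(\rho_2,\rho_3,\ldots\).

\end{document}
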